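# A Short Proof of the Bounding Theorem for 0−1 Hyperbolic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of linear ratios in binary variables can be bounded by bounding each ratio separately. Tawarmalani, Ahmed and Sahinidis proved that their linear relaxation (LR3) is never weaker than this bound, and that it is strictly stronger when the constraint polytope has binary extreme points and the separate bound is not exact. We prove their theorem by maximizing one affine function over the polytope. Convex envelopes, minimal faces and quasi-convexity are not needed. For polytopes with binary extreme points, the same argument gives a sharp estimate of the fraction of the gap that (LR3) closes. We also give short proofs of their two theorems on bilinear envelopes.

**Key words:** Fractional programming, Linear relaxations, Convex envelopes

## 1. Introduction

In a $0-1$ hyperbolic program, one seeks a binary point of a polytope at which a sum of ratios of affine functions is largest:

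$$(H)\qquad \max\ \sum_{i=1}^m \frac{A_i(x)}{B_i(x)}\qquad \text{s.t.}\quad x\in X=P\cap\{0,1\}^n,$$

where $A_i(x)=a_{i0}+\sum_j a_{ij}x_j$, $B_i(x)=b_{i0}+\sum_j b_{ij}x_j$ and $P=\{x\in[0,1]^n\mid Dx\leqslant c\}$. Throughout, $X$ is nonempty and every $B_i$ is positive on $X$. The coefficients may have either sign.

Branch and bound methods for (H) require upper bounds on its value. Saipe [11] obtained one, under a cardinality constraint, by adding the maxima of the individual ratios. Li [6] and Wu [15] rewrote (H) as a mixed-integer linear program. Tawarmalani, Ahmed and Sahinidis [13] introduced eight reformulations and compared their relaxations. Later work is surveyed by Borrero et al. [3]. More recently, stronger relaxations were derived by He et al. [5] and, for a pricing problem, by Zhu et al. [16].

The principal result on tightness in [13] is Theorem 4.1 of that paper. It says that a relaxation called (LR3) is at least as strong as the sum of the separate bounds. It is strictly stronger if $P$ has binary extreme points and that sum exceeds the optimal value. The proof in [13], which is the only one we know of, first distinguishes whether (LR3) has an integral optimum. It then invokes a characterization of the points at which a bilinear function meets its convex envelope, passes to the relative interior of a minimal face, and applies a theorem on explicitly quasi-convex functions from [12].

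In this paper, we replace all of these steps by the fact that an affine function on a polytope is maximized at an extreme point. The function we use is $\sum_i(A_i-u_iB_i)$, where $u_i$ is the bound on the $i$th ratio. It is classical: a single summand is the parametric function of Dinkelbach [4], and the sum was studied by Almogy and Levin [1]. Our contribution is to observe that it proves the theorem directly and that, with suitable weights, it also measures the improvement.

Section 2 gives short proofs of the two envelope theorems of [13]. The rest of the paper does not depend on them. Section 3 states the relaxation. Section 4 contains the proof of the main theorem, followed by its quantitative form.

## 2. Envelopes of Bilinear Functions

A box is a product of closed bounded intervals. The convex envelope $\operatorname{convenv}(\phi)$ of a function $\phi$ on a box is its greatest convex minorant. Adding an affine function to $\phi$ adds the same function to the envelope. The first proof below also uses the standard fact that the convex envelope of a continuous function on a box is the pointwise supremum of its affine minorants [10, Theorem 12.1 and Corollary 17.2.1].

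THEOREM 2.1. ([13, Theorem 2.4]). *Let $\phi(x,f)=L(x,f)+\sum_j b_jfx_j$ on $[0,1]^n\times[l,u]$, where $L$ is affine. Then*

$$\operatorname{convenv}(\phi)=L+\sum_j\operatorname{convenv}(b_jfx_j).$$

*Proof.* We may take $L=0$. The right-hand side is a convex minorant of $\phi$, so it suffices to show that it lies above every affine minorant $\alpha^Tx+\beta(f)$ of $\phi$. Minimizing $\phi(x,f)-\alpha^Tx$ over $x$ gives

$$\beta(f)\leqslant\sum_j\min\{0,\,b_jf-\alpha_j\}.$$

Let $\beta_j$ be an affine function that agrees with the $j$th summand at $f=l$ and $f=u$. Then $\beta\leqslant\sum_j\beta_j$ at both ends of $[l,u]$, and hence throughout. Each summand is concave, so

$$\beta_j(f)\leqslant\min\{0,\,b_jf-\alpha_j\}\leqslant(b_jf-\alpha_j)x_j .$$

Thus $\alpha_jx_j+\beta_j(f)$ is an affine minorant of $b_jfx_j$, and

$$\alpha^Tx+\beta(f)\leqslant\sum_j\bigl(\alpha_jx_j+\beta_j(f)\bigr)\leqslant\sum_j\operatorname{convenv}(b_jfx_j).\qquad\square$$

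Theorem 2.1 also follows from the decomposition results of Rikun [9], or from the exactness of termwise relaxations on forests (Padberg [8]; see also Boland et al. [2]). The proof above is the usual decomposition along a shared variable, written in terms of affine minorants. We claim no novelty for that idea.

THEOREM 2.2. ([13, Theorem 2.5]). *Let $q(x,y)=\sum_{i,j}q_{ij}x_iy_j$ on a box $C$, and let $w^0=(x^0,y^0)\in C$. Then $\operatorname{convenv}(q)(w^0)=q(w^0)$ if and only if, whenever $q_{ij}\neq0$, at least one of $x_i^0$ and $y_j^0$ is an endpoint of its interval.*

*Proof.* The functions $q(w)$ and $q(w-w^0)$ differ by an affine function. After translating the box, we may therefore take $w^0=0$.

($\Rightarrow$) Suppose that $q_{ij}\ne0$ and that $0$ is interior to the intervals of both $x_i$ and $y_j$. Choose $d$ supported on these two coordinates with $\pm d\in C$ and $q(d)<0$. Since $q(-d)=q(d)$, convexity gives $\operatorname{convenv}(q)(0)\leqslant q(d)<0=q(0)$.

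($\Leftarrow$) Each nonzero term of $q$ contains a variable $z$ whose interval has $0$ as an endpoint, so that $|z|$ is linear on $C$. The other variable is bounded, so the term is at least $-K|z|$ for some constant $K$. Summing over the terms gives a linear minorant of $q$. Hence $0\leqslant\operatorname{convenv}(q)(0)\leqslant q(0)=0$. □

The first implication is the argument of [13] in midpoint form. In the second, a crude version of McCormick's inequalities [7] replaces the representation of the envelope by convex combinations and the analysis of faces.

## 3. The Linear Relaxation

Fix any real numbers $l_i$ and $u_i$ such that

$$l_i\leqslant A_i(x)/B_i(x)\leqslant u_i\qquad\text{for all }x\in X,\quad i=1,\dots,m.$$

They need not be the best such bounds. The relaxation of [13] has a variable $g_i$ for the $i$th ratio and a variable $v_{ij}$ for the product $g_ix_j$:

$$
\begin{aligned}
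(LR3)\quad\max\ \ &\sum_{i=1}^m g_i\\
\text{s.t.}\ \ &x\in P,\quad l_i\leqslant g_i\leqslant u_i && &&(1)\\
&b_{i0}g_i+\sum_j b_{ij}v_{ij}=A_i(x) && &&(2)\\
&v_{ij}\leqslant u_ix_j &&\text{if }b_{ij}<0 &&(3)\\
&v_{ij}\leqslant g_i+l_ix_j-l_i &&\text{if }b_{ij}<0 &&(4)\\
&v_{ij}\geqslant g_i+u_ix_j-u_i &&\text{if }b_{ij}>0 &&(5)\\
&v_{ij}\geqslant l_ix_j &&\text{if }b_{ij}>0 &&(6)
\end{aligned}
$$

for $i=1,\dots,m$ and $j=1,\dots,n$. In [13], the bounds on $g_i$ are written $g_i^l$ and $g_i^u$. They are declared in the text after the formulation, and $g_i\leqslant g_i^u$ is used in the proof of the theorem. We have displayed them in (1).

We write $V_{\rm H}$ and $V_{\rm LR3}$ for the optimal values of (H) and (LR3), and put $V_{\rm UB}=\sum_iu_i$.

## 4. Strength of the Upper Bound

THEOREM 4.1. ([13, Theorem 4.1]). *We have $V_{\rm H}\leqslant V_{\rm LR3}\leqslant V_{\rm UB}$. If every extreme point of $P$ is binary and $V_{\rm H}<V_{\rm UB}$, then $V_{\rm LR3}<V_{\rm UB}$.*

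*Proof.* Given $x\in X$, set $g_i=A_i(x)/B_i(x)$ and $v_{ij}=g_ix_j$. Then (1) and (2) hold. Since $x_j\in\{0,1\}$, each of (3)–(6) reduces to an identity or to a bound in (1). Hence $V_{\rm H}\leqslant V_{\rm LR3}$. Also, (1) gives $V_{\rm LR3}\leqslant V_{\rm UB}$.

Now let $P$ have binary extreme points, and suppose that $V_{\rm LR3}=V_{\rm UB}$. An optimal solution $(x,g,v)$ of (LR3) then has $g_i=u_i$ for every $i$. By (3) and (5), $b_{ij}v_{ij}\geqslant u_ib_{ij}x_j$ for all $i$ and $j$, so (2) gives $A_i(x)\geqslant u_iB_i(x)$. The affine function

$$\sum_{i=1}^m\,(A_i-u_iB_i)$$

is therefore nonnegative at $x$, and hence at some extreme point $y$ of $P$. Since $y\in X$, no summand is positive at $y$, so all of them vanish. Thus $A_i(y)/B_i(y)=u_i$ for every $i$, and $V_{\rm H}=V_{\rm UB}$. □

Keeping track of the differences $u_i-g_i$ turns this argument into an estimate. Define

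$$M_i=b_{i0}+\sum_j\max\{b_{ij},0\},\qquad \rho=\min\left\{\frac{B_i(y)}{M_i}\ \Big|\ y\in X,\ i=1,\dots,m\right\}.$$

The number $M_i$ is the maximum of $B_i$ on $[0,1]^n$. Hence $M_i>0$ and $0<\rho\leqslant1$. We have not found the following result in the literature.

THEOREM 4.2. *If every extreme point of $P$ is binary, then*

$$V_{\rm UB}-V_{\rm LR3}\ \geqslant\ \rho\,(V_{\rm UB}-V_{\rm H}).$$

*Proof.* Let $(x,g,v)$ be optimal for (LR3). By (3) and (5),

$$b_{ij}v_{ij}\geqslant u_ib_{ij}x_j-\max\{b_{ij},0\}\,(u_i-g_i)$$

for all $i$ and $j$. Substituting in (2) yields

$$A_i(x)\geqslant u_iB_i(x)-M_i(u_i-g_i).\tag{7}$$

Dividing by $M_i$ and summing over $i$, we obtain

$$V_{\rm UB}-V_{\rm LR3}\geqslant\sum_i\frac{u_iB_i(x)-A_i(x)}{M_i}.$$

The right-hand side is affine in $x$, so it is minimized over $P$ at an extreme point $y$. As $y\in X$, each difference $u_i-A_i(y)/B_i(y)$ is nonnegative. Therefore

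$$
\begin{aligned}
V_{\rm UB}-V_{\rm LR3}&\geqslant\sum_i\frac{B_i(y)}{M_i}\left(u_i-\frac{A_i(y)}{B_i(y)}\right)\\
&\geqslant\rho\sum_i\left(u_i-\frac{A_i(y)}{B_i(y)}\right)\geqslant\rho\,(V_{\rm UB}-V_{\rm H}).\qquad\square
\end{aligned}
$$

REMARK 4.3. Inequality (7) is McCormick's inequality [7] obtained from $(u_i-g_i)(M_i-B_i(x))\geqslant0$ on replacing $g_iB_i(x)$ by $A_i(x)$. The comparison of such aggregated inequalities with termwise ones is the subject of [14].

The factor $\rho$ is best possible, even when the bounds on the individual ratios are exact.

PROPOSITION 4.4. *For every $\theta\in(0,1)$, there is an instance with $P=[0,1]$, $m=2$, $\rho=\theta$ and $V_{\rm H}<V_{\rm UB}$ in which all the bounds $l_i$ and $u_i$ are attained on $X$ and Theorem 4.2 holds with equality.*

*Proof.* Take the objective

$$\frac{x}{\theta+(1-\theta)x}+\frac{1-x}{1-(1-\theta)x}.$$

The pair of ratios equals $(0,1)$ at $x=0$ and $(1,0)$ at $x=1$. With $l_i=0$ and $u_i=1$, we have $V_{\rm H}=1$, $V_{\rm UB}=2$, $M_1=M_2=1$ and $\rho=\theta$. Theorem 4.2 gives $V_{\rm LR3}\leqslant2-\theta$. The point

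$$x=\tfrac12,\qquad g_1=g_2=1-\tfrac\theta2,\qquad v_{11}=\tfrac{1-\theta}2,\qquad v_{21}=\tfrac12$$

satisfies (1)–(6) and has objective value $2-\theta$. □

## References

1. Almogy, Y. and Levin, O. (1971), A class of fractional programming problems. *Operations Research* 19: 57–67.
2. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M. and Rigterink, F. (2017), Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming* 162: 523–535.
3. Borrero, J.S., Gillen, C. and Prokopyev, O.A. (2017), Fractional 0–1 programming: applications and algorithms. *Journal of Global Optimization* 69: 255–282.
4. Dinkelbach, W. (1967), On nonlinear fractional programming. *Management Science* 13: 492–498.
5. He, T., Liu, S. and Tawarmalani, M. (2023), Convexification techniques for fractional programs. arXiv:2310.08424.
6. Li, H. (1994), A global approach for general 0−1 fractional programming. *European Journal of Operational Research* 73: 590–596.
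7. McCormick, G.P. (1976), Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems. *Mathematical Programming* 10: 147–175.
8. Padberg, M. (1989), The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming* 45: 139–172.
9. Rikun, A.D. (1997), A convex envelope formula for multilinear functions. *Journal of Global Optimization* 10: 425–437.
10. Rockafellar, R.T. (1970), *Convex Analysis*. Princeton University Press, Princeton, NJ.
11. Saipe, A.L. (1975), Solving a (0, 1) hyperbolic program by branch and bound. *Naval Research Logistics Quarterly* 22: 497–515.
12. Stancu-Minasian, I.M. (1997), *Fractional Programming*. Kluwer Academic Publishers, Dordrecht.
13. Tawarmalani, M., Ahmed, S. and Sahinidis, N.V. (2002), Global optimization of 0−1 hyperbolic programs. *Journal of Global Optimization* 24: 385–416.
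14. Tawarmalani, M., Ahmed, S. and Sahinidis, N.V. (2002), Product disaggregation in global optimization and relaxations of rational programs. *Optimization and Engineering* 3: 281–303.
15. Wu, T. (1997), A note on a global approach for general 0−1 fractional programming. *European Journal of Operational Research* 101: 220–223.
16. Zhu, H., He, T. and Tawarmalani, M. (2026), Optimal pricing under logit-based choice model. arXiv:2611.37009.
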